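# Almost Everywhere Convergence of the Direct Method for Accessible Control Systems with Affinely Perturbed Boundary Conditions

Claude

*Autonomous unpublished manuscript*

**Summary.** – *We consider optimal control problems with smooth nonlinear dynamics, a compact convex control set with nonempty interior, and exact boundary conditions* $x(0)\in K$, $l(x,u)+Ax(1)\in w+D$. *Here* $l$ *is a sum of initial, terminal and integral terms, and* $K$, $D$ *are arbitrary sets. Under a Lie bracket condition at the final time we prove that, for almost every matrix* $A$ *and vector* $w$, *every relaxed solution is a limit of exact solutions whose controls are finite combinations of any given Schauder basis of continuous functions. Hence the direct method converges and there is no relaxation gap, without normality, uniqueness or convexity of the velocity sets. For analytic data, with* $K$ *and* $D$ *single points, no bracket condition is needed. We also show that the same conclusion for every surjective* $A$ *and almost every* $w$ *would imply the Kakeya conjecture for upper Minkowski dimension.*

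## 1. – Introduction.

We study the control process

$$
\dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U\quad\text{for a.a. }t\in[0,1],\qquad x(0)\in K, \tag{1}
$$

with state in $\mathbf R^n$, together with the $\mathbf R^d$-valued boundary operator

$$
l(x,u)=g(x(0))+h(x(1))+\int_0^1k(t,x(t),u(t))\,dt .
$$

The following assumptions hold throughout.

(h₁) $U\subset\mathbf R^m$ is compact and convex, with nonempty interior. The sets $K\subset\mathbf R^n$ and $D\subset\mathbf R^d$ are nonempty and otherwise arbitrary.

(h₂) The maps $f,k$ are defined on $\mathbf R\times\mathbf R^n\times U$ and are $C^\infty$ in $(t,x)$. They and all their $(t,x)$-derivatives are continuous in $(t,x,u)$. The map $h$ is $C^\infty$ and $g$ is continuous.

(h₃) The relaxed trajectories of (1), defined below, which start in a bounded subset of $K$ exist on $[0,1]$ and are uniformly bounded. Linear growth of $f$ is sufficient.

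Let $\mathbf M$ be the Euclidean space of $d\times n$ matrices. For $(A,w)\in\mathbf M\times\mathbf R^d$ we impose the boundary condition

$$
l_A(x,u):=l(x,u)+Ax(1)\in w+D. \tag{2}
$$

Let $S$ be the solution set of (1)-(2). Fix a Schauder basis of $C([0,1],\mathbf R^m)$, let $V_p$ be the span of its first $p$ elements, and let $S_p$ consist of the solutions with $u\in V_p$. The direct, or Ritz, method minimizes a cost on $S_p$ in place of $S$. The boundary condition is kept exact, so the density of $\bigcup V_p$ does not imply that of $\bigcup S_p$. Even for polynomial data, all the $S_p$ may be empty while $S$ is not (Example 1).

Nistri [12] proved that $\bigcup S_p$ is dense in $S$, for Carathéodory data, under three hypotheses: a priori bounds, a nonzero topological degree, and a uniqueness condition, called (A) there. He observed that (A) is restrictive. In its absence he proposed to minimize only over the stable solutions and their limits [12, Remark 3]. This leaves the question of how often that set is smaller than $S$.

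The usual way to exclude such gaps is to exclude abnormal extremals. See Warga [16] and Palladino and Rampazzo [13] for relaxation, and Bourdin and Trélat [3] for the convergence of sampled controls, where convexity is also assumed. Normality of minimizers holds for generic control-affine systems with sufficiently many inputs [4]. For a given system it cannot be obtained by moving the target, since Sard's theorem fails for end-point maps [11].

We keep the system fixed, allow abnormal extremals, and vary only the finitely many parameters $(A,w)$. Under the bracket condition (R) below, we prove that for almost every $(A,w)$ *all* solutions are stable, including the relaxed ones. The exceptional set depends neither on the basis nor on the cost. Condition (R) follows from the strong accessibility rank condition when $d\le n$.

The difficulty comes from the freedom left by the boundary condition. When both end points are prescribed, one has to estimate the measure of the boundary of a reachable set; see [2] for a question of this kind. When the target is, say, a plane, one has to estimate the measure of the set of planes which touch the reachable set without entering it. Near a contact point the reachable set may be a thin cusp, and the contact point may depend irregularly on the plane. This is the situation in which Nikodym sets arise [7].

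We treat it by an $L^2$ estimate in the tradition of Córdoba [5] and Falconer [6]. At a single scale such an estimate loses a logarithm. The main point is that the loss disappears after averaging over scales, and that the estimate survives the displacement from the tip of a cusp to its interior.

Section 2 contains this estimate. In Section 3 we construct the required variations of the control, starting from Krener's theorem [10]. In Section 4 we prove the stability of solutions (Theorem 1) and the convergence of the direct method (Theorem 2). We do not settle the case in which $A$ is fixed and only $w$ varies. In Section 5 we show that a positive answer in that case would imply the Kakeya conjecture for upper Minkowski dimension (Theorem 3). Section 6 contains examples.

We now fix the notation. A *relaxed control* is a measurable family $\mu=(\mu_t)$ of probability measures on $U$. It acts by averaging $f$ and $k$. We use the following standard facts [16].

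- Relaxed controls form a compact metrizable space $\mathcal Y$ in the weak* topology, and ordinary controls are dense in it.
- On ordinary controls this topology is that of $L^r$, for every $1\le r<\infty$.
- The trajectory and the value of $l$ are continuous on the space of processes $\mathcal P=K\times\mathcal Y$.

We write $S^{\rm rel}\subset\mathcal P$ for the set of relaxed solutions of (1)-(2).

Replacing $g$ by $g+h$ and $k$ by $k+h'(x)f$, we assume from now on that $h=0$. For $v\in U$ consider the vector field

$$
X_v=\partial_t+f(t,x,v)\cdot\partial_x+k(t,x,v)\cdot\partial_\eta
$$

in the variables $z=(t,x,\eta)\in\mathbf R\times\mathbf R^n\times\mathbf R^d$. Along a process we take $\eta(0)=0$.

By a *generator* we mean a difference $X_v-X_{v'}$, to which we assign length one, or an iterated bracket of length at least two of the $X_v$. Let $\mathcal L$ be the linear span of the generators. Each $Y\in\mathcal L$ has the form $(0,Y^x,Y^\eta)$ and is independent of $\eta$. Our condition at a point $y\in\mathbf R^n$ is

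(R) for some $A_0\in\mathbf M$, the vectors $Y^\eta(1,y)+A_0Y^x(1,y)$, $Y\in\mathcal L$, span $\mathbf R^d$.

It holds if the vectors $Y^x(1,y)$ span a space of dimension at least $d$. Indeed, one can take a large multiple of a matrix which maps that space onto $\mathbf R^d$. We call the system *strongly accessible* if these vectors span $\mathbf R^n$ for every $y$.

Finally, $\mathbf B$ is the closed unit ball of $\mathbf R^d$, and $c,C$ denote positive constants which may change from line to line.

## 2. – A class of null sets.

For a smooth map $\Psi=(\psi,\chi):\mathbf R^n\to\mathbf R^n\times\mathbf R^d$, let $\|\Psi\|$ be the sum of the supremum norms of its derivatives of orders $0,\dots,n$. Put

$$
\Theta_\Psi(A,w,y)=\bigl(A,\ w+\chi(y)+A\psi(y),\ y+\psi(y)\bigr).
$$

LEMMA 1. – *Let $Z\subset\mathbf M\times\mathbf R^d$ be compact, let $Z_0\subset Z$, and let $J,\kappa$ be positive integers. For every small $\rho>0$, let $\mathcal F_\rho$ be a family of at most $J$ maps $\Psi$ with $\|\Psi\|\le\rho$.*

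*Assume that each $(A,w)\in Z_0$ admits a point $y\in\mathbf R^n$ with the following property. For all sufficiently small $\rho$, depending on $(A,w)$, there are $\Psi\in\mathcal F_\rho$ and a set $E\subset\mathbf M$ of measure at most $\rho^{1/d}$ such that, with $(A,w',y')=\Theta_\Psi(A,w,y)$,*

$$
(A+B,\ w'+By'+v)\notin Z\qquad\text{if } |B|\le1,\quad B\notin E,\quad |v|\le\rho^\kappa. \tag{3}
$$

*Then $Z_0$ has Lebesgue measure zero.*

PROOF. – Let $F$ be the characteristic function of $Z$. Choose even functions $\phi\in C_c^\infty(\mathbf M)$ and $\varphi\in C_c^\infty(\mathbf R^d)$, supported in the unit balls and of integral one. We require the moments of $\varphi$ of orders $1,\dots,n$ to vanish; positivity is not needed. For integers $a\ge1$, $b\ge0$ define the smooth function

$$
T_{a,b}(A,w,y)=\iint F\bigl(A+2^{-a}B,\ w+2^{-a}By+2^{-a-b}v\bigr)\phi(B)\varphi(v)\,dB\,dv .
$$

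For a large integer $i$ put

$$
W_{i,b}=\sum_{a=i}^{2i-1}(T_{a,b}-T_{a,b+1}).
$$

*Step 1: an estimate uniform in the number of summands.* Let $(\Xi,\xi)$ be the Fourier variables of $(A,w)$, and set

$$
\varepsilon_i=\bigl\|\min(1,2^{-i}|\xi|)\,\widehat F\bigr\|_{L^2}.
$$

By dominated convergence, $\varepsilon_i\to0$. We claim that, for $|\beta|+|\gamma|\le n$,

$$
\|\partial_y^\beta\partial_w^\gamma W_{i,b}\|_{L^2(dA\,dw\,dy)}
\le C\varepsilon_i\,4^{i|\gamma|}\,2^{b(|\beta|+|\gamma|-n/2)}, \tag{4}
$$

with $C$ independent of $i$ and $b$.

For fixed $y$, the function $T_{a,b}-T_{a,b+1}$ is obtained from $F$ by the Fourier multiplier

$$
\widehat\phi\bigl(2^{-a}(\Xi+\xi y^{T})\bigr)\,\zeta(2^{-a-b}\xi),
\qquad \zeta(\xi)=\widehat\varphi(\xi)-\widehat\varphi(\xi/2).
$$

Here $\zeta$ is a Schwartz function which is $O(|\xi|^{n+1})$ at the origin. Fix $(\Xi,\xi)$ with $\xi\ne0$ and put $y_0=-\Xi^T\xi/|\xi|^2$. Applying $(\Xi+\xi y^T)^T$ to $\xi/|\xi|$ gives

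$$
|\Xi+\xi y^T|\ge|\xi|\,|y-y_0|. \tag{5}
$$

Write $s_a=2^{-a-b}|\xi|$. The multiplier of $\partial_y^\beta\partial_w^\gamma(T_{a,b}-T_{a,b+1})$ is then bounded by

$$
C(2^bs_a)^{|\beta|}(2^{a+b}s_a)^{|\gamma|}\,(1+2^bs_a|y-y_0|)^{-n}\,|\zeta(2^{-a-b}\xi)|.
$$

The factor containing $y$ has norm $C(2^bs_a)^{-n/2}$ in $L^2(dy)$. Since $a<2i$, the whole expression has norm at most

$$
C\,4^{i|\gamma|}\,2^{b(|\beta|+|\gamma|-n/2)}\min(s_a,s_a^{-1}).
$$

The numbers $s_a$ form a geometric sequence, so

$$
\sum_{a\ge i}\min(s_a,s_a^{-1})\le C\min(1,2^{-i}|\xi|).
$$

The triangle inequality in $L^2(dy)$ and Plancherel's theorem in $(A,w)$ now give (4).

*Step 2: a maximal function.* Put $L=3d^2n$ and $\rho=2^{-Li}$, so that $4^i\rho\le1$. Choose $R$ with $|A|\le R$ on $Z$. In this step all integrals are restricted to $|A|\le R$.

For $\Psi\in\mathcal F_\rho$ let $H=W_{i,b}\circ\Theta_\Psi$. By the chain rule, for $|\alpha|\le n$,

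$$
|\partial_y^\alpha H|\le C\sum_{|\beta|+|\gamma|\le|\alpha|}\rho^{|\gamma|}\,
\bigl|(\partial_y^\beta\partial_w^\gamma W_{i,b})\circ\Theta_\Psi\bigr|.
$$

For large $i$, the map $\Theta_\Psi$ is a diffeomorphism with Jacobian at least $1/2$. Thus (4) yields

$$
\|\partial_y^\alpha H\|_{L^2}\le C\varepsilon_i\,2^{b(|\alpha|-n/2)}.
$$

Sobolev's inequality on $\mathbf R^n$, rescaled by $2^{-b}$, reads

$$
\sup_y|H|\le C\sum_{|\alpha|\le n}2^{b(n/2-|\alpha|)}\|\partial_y^\alpha H\|_{L^2(dy)}.
$$

It follows that $\|\sup_y|H|\|_{L^2(dA\,dw)}\le C\varepsilon_i$. Define

$$
\mathcal M_i(A,w)=\frac1i\sum_{\Psi\in\mathcal F_\rho}\ \sum_{b=0}^{\kappa Li-1}\ \sup_y|W_{i,b}(\Theta_\Psi(A,w,y))|.
$$

There are at most $J\kappa Li$ terms. Therefore

$$
\|\mathcal M_i\|_{L^2}\le CJ\kappa L\,\varepsilon_i\longrightarrow0. \tag{6}
$$

*Step 3: a lower bound on $Z_0$.* Let $(A,w)\in Z_0$ be a density point of $Z$. For large $i$ take $y,\Psi,E$ as in the hypothesis, and put $P=\Theta_\Psi(A,w,y)$. The sum of the $W_{i,b}$ over $b$ telescopes, so

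$$
\mathcal M_i(A,w)\ge\Bigl|\frac1i\sum_{a=i}^{2i-1}\bigl(T_{a,0}(P)-T_{a,\kappa Li}(P)\bigr)\Bigr|.
$$

By (3), only matrices with $2^{-a}B\in E$ contribute to $T_{a,\kappa Li}(P)$. Hence

$$
|T_{a,\kappa Li}(P)|\le C\,2^{2idn}\rho^{1/d}=C\,2^{-idn}.
$$

On the other hand, $T_{a,0}(P)$ is the integral of $F$ against a kernel of integral one. This kernel is bounded by $C2^{a(dn+d)}$. It is supported within distance $C2^{-a}$ of $(A,w)$, because $y$ is fixed and $\rho\le2^{-a}$. By the density property, $T_{a,0}(P)\to1$ as $i\to\infty$, uniformly for $i\le a<2i$.

Thus $\liminf\mathcal M_i(A,w)\ge1$. By (6) and Fatou's lemma, this can occur only on a null set. Almost every point of $Z$ is a density point, so $Z_0$ is null. ■

## 3. – Variations of the control near the final time.

To use Lemma 1 we must move the end point of an arbitrary trajectory into a region where the degree is nonzero. The displacement must be a smooth function of that end point, up to a bounded number of choices. It may not otherwise depend on the control.

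LEMMA 2. – *Fix generators $Y_1,\dots,Y_d$, an integer $N$ greater than their lengths, and $R>0$. There are constants $C,J$ and, for every small $\tau>0$, a family of at most $J$ maps $\Psi$ with $\|\Psi\|\le C\tau^{1/2}$, such that the following holds.*

*Let $(x_0,\mu)\in\mathcal P$ satisfy $|x_0|\le R$ and have final value $(x(1),\eta(1))=(y,\eta_1)$. Then there are a map $\Psi$ of the family and piecewise constant controls $u_\theta:[1-\tau,1]\to U$, depending continuously in $L^1$ on $\theta\in\mathbf B$, such that replacing $\mu$ by $u_\theta$ on this interval produces the final value*

$$
(y,\eta_1)+\Psi(y)+\tau^N\sum_{\nu=1}^d\theta_\nu\,(Y_\nu^x,Y_\nu^\eta)(1,y)+O(\tau^{N+1}). \tag{7}
$$

*The remainder is uniform in $\theta$ and in the process.*

PROOF. – By (h₃), we may cut off $f$ and $k$ outside a neighborhood of all the trajectories concerned. The fields $X_v$ and all their derivatives are then bounded, uniformly in $v$. Let $v_0,\dots,v_{q_0}$ be the control values which occur in $Y_1,\dots,Y_d$.

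*Step 1: reduction to finitely many fields.* Divide $\mathbf R^n$ into a grid of cubes $Q$ of side $r=\tau^{1/(2n)}$, with centers $y_Q$. For a given $Q$, let $P_v$ be the Taylor polynomial of degree $2nN-1$ of $X_v-X_{v_0}$ at $(1,y_Q)$. These polynomials belong to a vector space whose dimension $q_1$ is independent of $Q$ and $\tau$.

In the compact set $\{P_v:v\in U\}$ choose a basis of its span which has maximal volume. By Cramer's rule, every $P_v$ is a combination of this basis with coefficients in $[-1,1]$. The coefficients depend continuously on $v$.

Append the corresponding control values to $v_0,\dots,v_{q_0}$, repeating $v_0$ if necessary, to obtain $v_0,\dots,v_q$ with $q=q_0+q_1$. Write $X_j=X_{v_j}$. Since $r^{2nN}=\tau^N$, at distance $O(r)$ from $(1,y_Q)$ we have

$$
X_v=\sum_{j=0}^q c_j(v)X_j+O(\tau^N),\qquad \sum_jc_j(v)=1,\qquad |c_j(v)|\le q+1. \tag{8}
$$

Suppose that the given end point $y$ lies in $Q$. The trajectory $z(t)$ stays in the region of (8) for $1-\tau\le t\le1$. Put

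$$
c_j(s)=\int_U c_j(v)\,d\mu_{1-\tau+\tau s}(v),\qquad 0\le s\le1.
$$

By Gronwall's inequality, $z(1)$ differs by $O(\tau^{N+1})$ from the end point of

$$
\frac{dz}{ds}=\tau\sum_jc_j(s)X_j(z),\qquad 0\le s\le1, \tag{9}
$$

started at $z(1-\tau)$.

*Step 2: nilpotent approximation.* We recall some standard facts; see [1] and [8, Chapters 7 and 10]. Let $G$ be the free nilpotent group of step $N$ on $e_0,\dots,e_q$, realized in the truncated tensor algebra. For a word $\alpha=(j_1,\dots,j_p)$ with $p\le N$, put

$$
\sigma_\alpha(c)=\int_{s_1<\dots<s_p}c_{j_1}(s_1)\cdots c_{j_p}(s_p)\,ds .
$$

These are the coordinates of the *signature* $\sigma(c)\in G$. Concatenation of inputs corresponds to multiplication of signatures. By Chow's theorem, the elements of a compact subset of $G$ are signatures of inputs which are bounded in $L^1$.

For $\sigma\in G$ define

$$
\Phi_\sigma(z)=z+\sum_{1\le p\le N}\ \sum_{\alpha=(j_1,\dots,j_p)}\tau^p\sigma_\alpha\,(X_{j_1}\cdots X_{j_p}\,{\rm id})(z).
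$$

Iterated integration shows that the flow of (9) is $\Phi_{\sigma(c)}+O(\tau^{N+1})$, uniformly for $c$ bounded in $L^1$. Consequently, uniformly on compact subsets of $G$,

$$
\Phi_{\sigma\sigma'}=\Phi_{\sigma'}\circ\Phi_\sigma+O(\tau^{N+1}). \tag{10}
$$

On such subsets every derivative of $\Phi_\sigma-{\rm id}$ is $O(\tau)$. All the constants are independent of $Q$.

*Step 3: a bounded number of choices.* Let $T:G\to\mathbf R$ be the sum of the coordinates of order one. It is a homomorphism. Put $G_0=T^{-1}(0)$ and $G_1=T^{-1}(1)$. By (8), the signatures obtained in Step 1 lie in a compact set $\Gamma\subset G_1$ which is independent of $Q$, $\tau$ and $\mu$.

Krener's theorem [10], applied to the generating fields $e_j$ on $G$, provides a map

$$
(t_1,\dots,t_p)\longmapsto\exp(t_1e_{j_1})\cdots\exp(t_pe_{j_p}),\qquad p=\dim G,
$$

which is a local diffeomorphism at a point with all $t_\nu>0$. After a dilation of $G$, we may assume that $\sum t_\nu=1$ at this point.

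Hence there is a nonempty relatively open set $\Omega\subset G_1$ with the following property. Each of its elements is the signature of an input which follows $X_{j_1},\dots,X_{j_p}$ for positive times. These times have sum one and depend continuously on the element. Such an input corresponds to an admissible piecewise constant control on $[1-\tau,1]$.

Fix a nonempty open $\Omega'$ with compact closure in $\Omega$. The open sets $\Omega'\gamma^{-1}$, $\gamma\in G_0$, cover $G_1$. Choose $\gamma_1,\dots,\gamma_{J_0}$ so that the corresponding sets cover $\Gamma$. For the signature $\sigma$ from Step 1, choose $j$ with $\sigma\gamma_j\in\Omega'$.

Let $\widehat Y_\nu$ be the formal Lie element corresponding to $Y_\nu$, and let $n_\nu<N$ be its length. The elements

$$
\omega(\theta)=\exp\Bigl(\sum_\nu\theta_\nu\tau^{N-n_\nu}\widehat Y_\nu\Bigr)\in G_0
$$

tend to the identity as $\tau\to0$, uniformly on $\mathbf B$. Thus $\sigma\gamma_j\omega(\theta)\in\Omega$ for small $\tau$. Let $u_\theta$ be the associated control. By Step 1 and (10), its end point is

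$$
\Phi_{\omega(\theta)}\bigl(\Phi_{\gamma_j}(z(1))\bigr)+O(\tau^{N+1}).
$$

Expanding the exponential gives

$$
\Phi_{\omega(\theta)}(z)=z+\tau^N\sum_\nu\theta_\nu Y_\nu(z)+O(\tau^{2N}).
$$

Since $\gamma_j\in G_0$ and the fields are independent of $\eta$, we can also write

$$
\Phi_{\gamma_j}(1,y,\eta_1)=\bigl(1,\ (y,\eta_1)+\Psi_{Q,j}(y)\bigr),\qquad \|\Psi_{Q,j}\|\le C\tau .
$$

This proves (7) with $\Psi_{Q,j}$ in place of $\Psi$.

*Step 4: gluing.* Sort the cubes into $3^n$ classes according to their indices modulo $3$. Within a class, the doubled cubes are disjoint. Choose cutoffs $\zeta_Q$ equal to one on $Q$, supported in the doubled cube, and with derivatives of order $p$ bounded by $Cr^{-p}$.

For each class and each $j$, set $\Psi=\sum_Q\zeta_Q\Psi_{Q,j}$, where the sum runs over the class. This gives $J=3^nJ_0$ maps with $\|\Psi\|\le C\tau r^{-n}=C\tau^{1/2}$. Each $\Psi_{Q,j}$ agrees on $Q$ with one of them. ■

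## 4. – Stable solutions and convergence of the direct method.

DEFINITION. – Let $\mathcal V\subset\mathcal P$ be open. We say that (1)-(2) is *stably solvable in* $\mathcal V$ if there are $x_0\in K$, $\omega\in D$ and ordinary controls $u_\theta$, continuous in $L^1$ with respect to $\theta\in\mathbf B$, such that all the processes $(x_0,u_\theta)$ belong to $\mathcal V$ and

$$
\deg\bigl(\theta\mapsto l_A(x_\theta,u_\theta),\ {\rm int}\,\mathbf B,\ w+\omega\bigr)\ne0 .
$$

Here $x_\theta$ is the corresponding trajectory, and the value $w+\omega$ is required not to be taken on $\partial\mathbf B$. A relaxed solution is *stable* if the problem is stably solvable in each of its neighborhoods.

By the homotopy invariance of the degree, solvability near a stable solution persists under small changes of $(A,w)$. It also persists when a small $L^1$ term is added to the differential equation, which is the kind of perturbation considered in [12, Remark 3].

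THEOREM 1. – *Assume* (h₁)-(h₃). *There is a null set $\mathcal N\subset\mathbf M\times\mathbf R^d$ such that, for $(A,w)\notin\mathcal N$, every relaxed solution of* (1)-(2) *whose end point $x(1)$ satisfies* (R) *is stable.*

PROOF. – Fix an open set $\mathcal V\subset\mathcal P$, a positive integer $R$, and generators $Y_1,\dots,Y_d$. The set of pairs $(A,w)$ for which the problem is stably solvable in $\mathcal V$ is open. Let $Z$ be its complement in the closed ball of radius $R$.

Let $Z_0$ consist of the pairs $(A,w)\in Z$ which admit a relaxed solution $(x_0,\mu)\in\mathcal V$ such that $|x_0|\le R$ and (R) holds at $x(1)$ using only $Y_1,\dots,Y_d$. We show that Lemma 1 applies to $Z_0$.

Take $N$ and the maps $\Psi$ from Lemma 2, and put $\rho=\tau^{1/3}$. Then $\|\Psi\|\le\rho$ for small $\tau$. Fix $(A,w)\in Z_0$ and a solution as above, with final value $(y,\eta_1)$. Thus

$$
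\omega=g(x_0)+\eta_1+Ay-w\in D.
$$

For $B\in\mathbf M$, let $\Lambda(B)$ be the $d\times d$ matrix with columns

$$
Y_\nu^\eta(1,y)+(A+B)Y_\nu^x(1,y).
$$

By (R), $\det\Lambda(B)$ is a nonzero polynomial of degree at most $d$. The set

$$
E=\{B:\ |B|\le1,\ |\det\Lambda(B)|<\tau^{1/2}\}
$$

therefore has measure at most $C\tau^{1/(2d)}$. Indeed, a nonconstant polynomial has, after a rotation, a constant nonzero leading coefficient in the first variable. The bound follows by factoring it in that variable and using Fubini's theorem. For small $\tau$ the measure of $E$ is thus at most $\rho^{1/d}$.

Apply Lemma 2 to this solution, and write $(A,w',y')=\Theta_\Psi(A,w,y)$. By (7), the modified processes satisfy

$$
l_{A+B}-\omega=w'+By'+\tau^N\Lambda(B)\theta+O(\tau^{N+1}), \tag{11}
$$

uniformly for $|B|\le1$ and $\theta\in\mathbf B$. They all belong to $\mathcal V$ for small $\tau$, because their controls agree with $\mu$ on $[0,1-\tau]$.

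For each such $\tau$, replace $\mu$ on $[0,1-\tau]$ by a sufficiently close ordinary control, independent of $\theta$. By continuity and the compactness of $\mathbf B$, the processes remain in $\mathcal V$ and (11) remains valid.

Suppose that $|B|\le1$ and $B\notin E$. Then $|\tau^N\Lambda(B)\theta|\ge c\tau^{N+1/2}$ on $\partial\mathbf B$. By a linear homotopy, for small $\tau$ the map (11) has degree $\pm1$ at every point $w'+By'+v$ with $|v|\le\tau^{N+1}$. Hence $(A+B,w'+By'+v)\notin Z$. This is (3) with $\kappa=3(N+1)$, and so $Z_0$ is null.

Now let $\mathcal V$ run over a countable base of $\mathcal P$, and let $R$ run over the positive integers. Let the $Y_\nu$ run over the generators formed with control values from a countable dense subset of $U$. By (h₂), these generators suffice to verify (R). The union $\mathcal N$ of the resulting countably many sets $Z_0$ has the required property. ■

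LEMMA 3. – *If* (1)-(2) *is stably solvable in $\mathcal V$, then $S_p\cap\mathcal V\ne\emptyset$ for all large $p$, whatever the Schauder basis.*

PROOF. – Let $u_\theta$ be as in the definition, and fix $u^*\in{\rm int}\,U$. Extend $u_\theta$ by $u^*$ outside $[0,1]$ and put

$$
u_\theta^\varepsilon(t)=\varepsilon u^*+\frac{1-\varepsilon}{\varepsilon}\int_t^{t+\varepsilon}u_\theta(s)\,ds .
$$

The family $(u_\theta)$ is compact in $L^1$, so $u_\theta^\varepsilon\to u_\theta$ in $L^1$, uniformly in $\theta$. For fixed $\varepsilon$, the map $\theta\mapsto u^\varepsilon_\theta$ is continuous in the supremum norm. The values of these controls stay at a positive distance from the complement of $U$.

The basis projections onto $V_p$ converge to the identity uniformly on compact sets. Take $\varepsilon$ small and then $p$ large. The projected controls have values in $U$, define processes in $\mathcal V$, and give the same nonzero degree. One of them therefore satisfies (2). ■

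Consider now a cost

$$
\mathcal C(x,u)=\int_0^1f_0(t,x(t),u(t))\,dt+g_0(x(0),x(1)).
$$

We assume that $g_0$ is continuous and that $f_0$ is a Carathéodory function, integrably bounded for bounded $x$. Then $\mathcal C$ extends continuously to $\mathcal P$. Denote its infima on $S_p$, $S$ and $S^{\rm rel}$ by $I_p$, $I$ and $I^{\rm rel}$, with $\inf\emptyset=+\infty$.

THEOREM 2. – *Assume* (h₁)-(h₃) *and one of the following conditions:*

(i) (R) *holds at every $y\in\mathbf R^n$;*

(ii) *$f,k$ are real analytic in $(t,x)$, $h$ is real analytic, and $K,D$ are single points.*

*Then there is a null set of pairs $(A,w)$, independent of the basis and of the cost, outside which every relaxed solution is stable, $\bigcup_pS_p$ is dense in $S^{\rm rel}$, and*

$$
\lim_{p\to\infty}I_p=I=I^{\rm rel}. \tag{12}
$$

*For these pairs, if moreover $K$ is compact, $D$ is closed and $S^{\rm rel}\ne\emptyset$, then $I_p$ is attained for large $p$. Every sequence of corresponding minimizers has a subsequence converging to a minimizer on $S^{\rm rel}$.*

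PROOF. – In case (i), stability follows from Theorem 1.

In case (ii), write $K=\{x_0\}$ and $D=\{\omega\}$. By the orbit theorem for analytic vector fields [1, Chapter 5], each orbit of the family $(X_v)$ is a second countable immersed submanifold. Its tangent spaces are the evaluations of the Lie algebra generated by the family. An average of the $X_v$ is locally Lipschitz and tangent to all the orbits. By uniqueness, every relaxed trajectory therefore stays in the orbit $\mathcal O$ of $(0,x_0,0)$.

The function $t$ is a submersion on $\mathcal O$. Hence $\mathcal O_1=\mathcal O\cap\{t=1\}$ is a manifold, whose tangent spaces are the evaluations of $\mathcal L$. For each $A$, apply Sard's theorem to the finite dimensional map

$$
\mathcal O_1\ni(1,y,\eta)\longmapsto g(x_0)+\eta+Ay-\omega .
$$

The pairs $(A,w)$ for which $w$ is a critical value form a $\sigma$-compact set. This set is null by Fubini's theorem. Outside it, the end point of every relaxed solution satisfies (R) with $A_0=A$. Theorem 1 again gives stability.

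In both cases Lemma 3 gives the density of $\bigcup S_p$. Since $S_p\subset S_{p+1}\subset S\subset S^{\rm rel}$ and $\mathcal C$ is continuous, (12) follows. Under the additional assumptions, $S_p$ and $S^{\rm rel}$ are compact, and $S_p$ is nonempty for large $p$. The last assertions follow from (12). ■

REMARK 1. – For the pairs in Theorem 2, every ordinary solution is a limit of elements of $\bigcup S_p$, uniformly in $x$ and in every $L^r$, $r<\infty$, in $u$. This is the approximation property for which condition (A) was introduced in [12].

## 5. – A fixed matrix and the Kakeya conjecture.

It is natural to ask whether $A$ has to vary. Consider the following statement, in all dimensions.

(F) *For every strongly accessible polynomial system satisfying* (h₁)-(h₃), *with $K$ compact, $l=0$ and $D=\{0\}$, and for every surjective $A$, the set $\bigcup S_p$ is dense in $S$ for almost every $w$.*

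Here we use the Faber–Schauder basis of [12], whose elements are piecewise linear.

A *Kakeya set* is a compact set containing a unit segment in every direction. The Kakeya conjecture for upper Minkowski dimension asserts that such a set has full upper Minkowski dimension. It is known in dimensions at most three [15]. To our knowledge it is open in high dimensions.

THEOREM 3. – *Statement* (F) *implies the Kakeya conjecture for upper Minkowski dimension in every dimension.*

*More precisely, suppose that the conjecture fails in some dimension. Then there are data as in* (F), *with $f$ affine in $u$ and $A$ a coordinate projection, and a compact set $Z$ of positive measure, such that $S\ne\emptyset$ and $S_p=\emptyset$ for all $p$ whenever $w\in Z$.*

The use of products and projective transformations below is standard in comparisons of Kakeya and Nikodym problems; see [9], [14].

PROOF. – A Cartesian power of a Kakeya set is a Kakeya set. From a counterexample we therefore obtain a Kakeya set $H\subset\mathbf R^d$, $d\ge2$, which is covered by $C\delta^{2-d}$ balls of radius $\delta$ for every $\delta\le1$.

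Dilate $H$ and take the union of finitely many vertical translates. We may then assume that there is a bounded map $b:[0,1)^{d-1}\to\mathbf R^{d-1}$ with

$$
(b(v)+tv,\ t)\in H\qquad\text{for }0\le t\le1 .
$$

*Step 1: one scale.* Let $0<\lambda<1$. Write each $z\in[0,1]^d$ as $(\lambda^2(\nu+v),z_d)$, with $\nu\in\mathbf Z^{d-1}$ and $v\in[0,1)^{d-1}$. Put $\beta_\lambda(z)=\lambda b(v)$ and

$$
\Sigma_\lambda=\bigl\{z+s(e+\beta_\lambda(z),1):\ z\in[0,1]^d,\ e\in\lambda\mathbf Z^{d-1},\ |e|\le1,\ \lambda\le s\le1\bigr\}.
$$

The map $(x',t)\mapsto(\lambda^2x'/t,\lambda/t)$ is $C/\lambda$-Lipschitz on $H\cap\{\lambda\le t\le1\}$. Its image is thus covered by $C\lambda^{-d}\delta^{2-d}$ balls of radius $\delta$. This image contains all the points $(\lambda^2v+s\lambda b(v),s)$ with $\lambda\le s\le1$.

To cover $\Sigma_\lambda$, we apply to this image at most $C\lambda^{-d}$ bounded shears and $C\lambda^{-2d}$ horizontal translations. We then apply all the vertical translations by $z_d\in[0,1]$, which multiplies the covering number by at most $C/\delta$. It follows that the $\delta$-neighborhood of $\Sigma_\lambda$ has measure at most $C\lambda^{-4d}\delta$.

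*Step 2: all scales.* Put $q=4d+2$, choose $\lambda_1$ small, and set

$$
\lambda_{j+1}=\lambda_j^{q},\qquad \delta_j=\lambda_j^{q-1}.
$$

Remove from $[0,1]^d$ the open $\delta_j$-neighborhoods of all the sets $\Sigma_{\lambda_j}$. Their total measure is at most $C\sum\lambda_j$. The remaining compact set $Z$ therefore has positive measure.

For $z\in Z$ let $e_0(z)=0$. Define $e_j(z)$ by adding $\beta_{\lambda_j}(z)$ to a point of $\lambda_j\mathbf Z^{d-1}$ nearest to $e_{j-1}(z)$. Then $|e_j-e_{j-1}|\le C\lambda_j$. If $\lambda_1$ is small, all these points lie in the unit ball, and the limit $e(z)$ satisfies $|e(z)-e_j(z)|\le\delta_j/2$. Therefore

$$
{\rm dist}\bigl(z+s(e(z),1),Z\bigr)\ge\delta_j/2\qquad\text{for }\lambda_j\le s\le1 .
$$

Choosing the least $j$ with $\lambda_j\le s$, we obtain

$$
{\rm dist}\bigl(z+s(e,1),Z\bigr)\ge c\,s^{q^2}\qquad\text{for }0<s\le1 \tag{13}
$$

when $e=e(z)$. By continuity, (13) holds on the compact closure $K_0$ of $\{(z,e(z)):z\in Z\}$.

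*Step 3: the control system.* Take the state $x=(\xi,z,e)\in\mathbf R\times\mathbf R^d\times\mathbf R^{d-1}$ and the control $(u_0,u',u'')\in[-1,1]^{2d}$. For a small $\varepsilon>0$ consider

$$
\dot\xi=\tfrac12(u_0-t^2),\qquad
\dot z=\xi^2(e,1)+\varepsilon\xi^{3q^2}u',\qquad
\dot e=\varepsilon\xi^{3q^2}u''.
$$

Put $K=\{0\}\times K_0$ and $Ax=z$. Assumptions (h₁)-(h₃) hold. Repeated brackets of the control fields with $\partial_\xi$ give all the coordinate fields, so the system is strongly accessible.

The control $u_0=t^2$ keeps the state constant. Hence $S\ne\emptyset$ for every $w\in Z$.

For a piecewise linear control we have $\xi\not\equiv0$. Put $a=\max|\xi|$ and $s=\int_0^1\xi^2\,dt$. Since $\xi(0)=0$ and $|\dot\xi|\le1$, we have $0<a^3/3\le s\le1$. Consequently

$$
|z(1)-z(0)-s(e(0),1)|\le C\varepsilon a^{3q^2}\le C\varepsilon(3s)^{q^2}.
$$

If $\varepsilon$ is small enough, (13) gives $z(1)\notin Z$. Thus $S_p=\emptyset$ for all $p$ and all $w\in Z$. ■

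## 6. – Examples.

EXAMPLE 1. – The exceptional set in Theorem 2 need not be empty. Consider

$$
\dot x_1=u-t^2,\qquad \dot x_2=x_1^2,\qquad |u|\le2,
$$

with $d=2$, $K=D=\{0\}$ and $l=0$. The system is strongly accessible, since $\mathcal L$ contains $\partial_1$ and $[\partial_1,[\partial_1,X_v]]=2\partial_2$.

If $A$ is invertible and $w=0$, the only ordinary solution has $u=t^2$. For the Faber–Schauder basis all the $S_p$ are then empty, although $I$ is finite. ■

EXAMPLE 2. – Consider the Dubins car

$$
\dot x_1=\cos x_3,\qquad \dot x_2=\sin x_3,\qquad \dot x_3=u,\qquad |u|\le1,
$$

with $k=0$. The fields $\partial_3$, $[\partial_3,X_v]$ and $[\partial_3,[\partial_3,X_v]]$ span $\mathbf R^3$. Theorem 2(i) therefore applies for $d\le3$. It gives convergence of the direct method and absence of a relaxation gap, simultaneously for all the costs of Section 4, in the following cases.

- Take $d=2$, $l=0$ and $D=\{0\}$. The initial set is arbitrary, and the target is almost any line of $\mathbf R^3$.
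- Take $d=3$ and $l=0$. The initial set is arbitrary, and the target is almost any affine image $A^{-1}(w+D)$ of an arbitrary set $D$.
- Take $d=3$, $K=\mathbf R^3$, $D=\{0\}$ and $l=-x(0)$. The boundary condition is $x(0)=Ax(1)-w$, for almost every $(A,w)$. The theorem makes no assertion about the single periodic case $A={\rm id}$, $w=0$. ■

EXAMPLE 3. – The number of constraints may exceed the dimension of the state. Let $\dot x=u$, $|u|\le1$ and $x(0)=0$, with $x$ scalar. For polynomials $k_1,\dots,k_d$ impose

$$
\int_0^1k_j(t,x,u)\,dt+A_jx(1)=w_j,\qquad j=1,\dots,d.
$$

By Theorem 2(ii), the Ritz values converge to the relaxed value for almost every $(A,w)\in\mathbf R^{2d}$. The $k_j$ need not be independent, or convex in $u$. ■

## REFERENCES

[1] A. A. AGRACHEV - YU. L. SACHKOV, *Control Theory from the Geometric Viewpoint*, Springer, Berlin, 2004.

[2] F. BOAROTTO - L. CARAVENNA - F. ROSSI - D. VITTONE, *On the Lebesgue measure of the boundary of the evoluted set*, arXiv:2107.06739.

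[3] L. BOURDIN - E. TRÉLAT, *Convergence in nonlinear optimal sampled-data control problems*, arXiv:2302.02965.

[4] Y. CHITOUR - F. JEAN - E. TRÉLAT, *Singular trajectories of control-affine systems*, SIAM J. Control Optim., 47 (2008), pp. 1078-1095.

[5] A. CÓRDOBA, *The Kakeya maximal function and the spherical summation multipliers*, Amer. J. Math., 99 (1977), pp. 1-22.

[6] K. J. FALCONER, *Continuity properties of k-plane integrals and Besicovitch sets*, Math. Proc. Cambridge Philos. Soc., 87 (1980), pp. 221-226.

[7] K. J. FALCONER, *Sets with prescribed projections and Nikodym sets*, Proc. London Math. Soc. (3), 53 (1986), pp. 48-64.

[8] P. K. FRIZ - N. B. VICTOIR, *Multidimensional Stochastic Processes as Rough Paths*, Cambridge University Press, Cambridge, 2010.

[9] T. KELETI, *Are lines much bigger than line segments?*, Proc. Amer. Math. Soc., 144 (2016), pp. 1535-1541.

[10] A. J. KRENER, *A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems*, SIAM J. Control, 12 (1974), pp. 43-52.

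[11] A. LERARIO - L. RIZZI - D. TIBERIO, *A sub-Riemannian endpoint map with no regular values*, arXiv:2609.05991.

[12] P. NISTRI, *Optimal control problems via a direct method*, Ann. Mat. Pura Appl. (IV), 159 (1991), pp. 295-314.

[13] M. PALLADINO - F. RAMPAZZO, *A geometrically based criterion to avoid infimum-gaps in optimal control*, arXiv:1909.05385.

[14] T. TAO, *The Bochner–Riesz conjecture implies the restriction conjecture*, Duke Math. J., 96 (1999), pp. 363-375.

[15] H. WANG - J. ZAHL, *Volume estimates for unions of convex sets, and the Kakeya set conjecture in three dimensions*, arXiv:2502.17655.

[16] J. WARGA, *Optimal Control of Differential and Functional Equations*, Academic Press, New York, 1972.
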